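\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\INN}{\mathrm{INN}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\STop}{\mathrm{STop}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\half}{\lfloor d/2\rfloor}

\title{Universal approximation property of invertible neural networks\\ on domains with topology}
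\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertible neural networks (INNs) approximate a diffeomorphism, together with its derivatives, when its domain is diffeomorphic to $\R^d$. We determine what replaces this statement on other domains. On an arbitrary open set, for $rp<\half$ and outside a discrete set of exponents, a diffeomorphism is a $W^{r,p}$-limit of smooth INNs if and only if its Jacobian matrix is null-homotopic on the $\lfloor(r-1)p\rfloor$-skeleton. Near a low-dimensional data manifold, universality is therefore governed by real K-theory, and for a sphere it depends on the dimension modulo~8. We also obtain two separations caused by exotic spheres. There is a domain on which smooth INNs are universal in the uniform norm but not in $W^{1,\infty}$. On $\R^d\setminus\{0\}$ with $d\ge5$, piecewise linear coupling flows approximate more smooth diffeomorphisms in $W^{1,\infty}$ than smooth INNs do exactly when an exotic $d$-sphere exists.
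\end{abstract}

\section{Introduction}

An \emph{invertible neural network} (INN) is a composition of bijective layers of $\R^d$, such as coupling flows or neural ordinary differential equations (NODEs). The map to be learned, however, is often defined only where the data lie, for example near a submanifold.

Ishikawa et al.~\cite{I}, extending~\cite{T}, proved that several INN architectures are \emph{Sobolev universal}: they approximate, with derivatives, every diffeomorphism from an open set $U\subset\R^d$ onto its image. Their theorem assumes that $U$ is diffeomorphic to $\R^d$, a condition they describe as technical. For $L^p$-approximation with $p<\infty$, they show that no condition on $U$ is needed. This suggests a question: \emph{how much of the topology of the domain does each Sobolev norm see?}

In this work, we answer the question in terms of the homotopy class of the Jacobian matrix $Df\colon U\to\GL_d(\R)$. The Jacobian of a smooth INN is defined on all of $\R^d$, so it is null-homotopic. Convergence in $W^{r,p}$ passes this property to the target on subsets of dimension below $(r-1)p$. Our main theorem says that there is no other obstruction when $rp<\half$.

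Two difficulties arise in the proof. (i)~The approximators must be globally injective, which rules out the usual cutting and mollifying. (ii)~A change of order one near a set of codimension $j$ is cheap in $W^{r,p}$ when $j>rp$, but we must correct the target near a set whose codimension only exceeds $(r-1)p$. We handle both by pressing space, near that set, onto a thin lattice of very small mesh. There the Jacobian can be rotated without causing self-intersections, while points hardly move.

\paragraph{Our contributions.}
\begin{enumerate}
\item We characterize the diffeomorphisms in the $W^{r,p}$-closure of smooth INNs on an arbitrary open set, for $rp<\half$ outside a discrete set of exponents (Theorem~\ref{thm:main}). The bound $\half$ cannot be raised.
\item For neighborhoods of low-dimensional manifolds, we give criteria for universality in the uniform norm and in Sobolev norms (Theorem~\ref{thm:tube}, Corollary~\ref{cor:sphere}). We deduce that, for one and the same architecture, $W^{1,\infty}$-universality on a domain is strictly stronger than $L^\infty$-universality (Theorem~\ref{thm:brieskorn}).
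\item We show that non-smooth layers can approximate, with first derivatives, a smooth target that no smooth INN can approximate (Theorem~\ref{thm:pl}).
\end{enumerate}

\paragraph{Notation}
Smooth means $C^\infty$. We write $\Diff$ for the group of smooth diffeomorphisms of $\R^d$, $\GL$ for $\GL_d(\R)$, and $\|\cdot\|_{K,r,p}$ for the $W^{r,p}$-norm on $K$. The set of homotopy classes of maps $X\to Y$ is $[X,Y]$, and $\Theta_d$ is the group of homotopy $d$-spheres.

\section{Preliminaries and Related Work}

In this section, we fix the models and the notion of universality on a domain, and then review earlier results.

\subsection{Invertible Neural Networks (INNs)}

Let $d\ge2$. For a set $\cG$ of bijections of $\R^d$, let $\INN_\cG$ consist of the maps $W_1\circ g_1\circ\dots\circ W_n\circ g_n$ with $g_i\in\cG$ and $W_i$ invertible affine. For an open set $U\subset\R^d$, let $\cD_U$ be the set of smooth diffeomorphisms from $U$ onto open subsets of $\R^d$.

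\begin{definition}[Regular layers]
We call $\cG$ \emph{$(r,p)$-regular} if its elements are $C^{\max\{r,1\}}$-diffeomorphisms of $\R^d$ and the closure of $\INN_\cG$ in $W^{r,p}_{\rm loc}(\R^d,\R^d)$ contains $\cD_{\R^d}$.
\end{definition}

By \cite[Theorems 1 and 5]{I}, examples are the compactly supported smooth single-coordinate transformations and the NODE layers built from a sufficiently rich class of smooth Lipschitz vector fields.

\subsection{Universal Approximation Properties on a Domain}

For $s\ge1$, smooth diffeomorphisms are dense among $C^s$-diffeomorphisms \cite[Chapter 2, Theorem 2.7]{H}. Hence, for every $(r,p)$-regular $\cG$, the sets $\INN_\cG$ and $\Diff$ have the same closure in $W^{r,p}_{\rm loc}(U,\R^d)$. The following notions therefore apply to all regular architectures at once.

\begin{definition}[Approximable maps and universal domains]
A map $f\in\cD_U$ is \emph{$W^{r,p}$-approximable} if it lies in this closure. The set $U$ is \emph{$W^{r,p}$-universal} if every $f\in\cD_U$ is $W^{r,p}$-approximable. For $r=0$ we write $L^p$.
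\end{definition}

\begin{definition}[$j$-triviality]
A continuous map $A\colon U\to\GL$ is \emph{$j$-trivial} if $A\circ\varphi$ is homotopic to a constant for every continuous map $\varphi$ from a finite complex of dimension at most $j$ to $U$.
\end{definition}

For example, $0$-triviality means that $\det A$ has constant sign.

\begin{remark}
A comment in \cite[Section 3.1]{I} states that connected, simply connected open subsets of $\R^d$, $d\ge5$, are diffeomorphic to $\R^d$. The set $\R^d\setminus\{0\}$ shows otherwise. The theorems of~\cite{I} do not use this comment. The domains in Theorems~\ref{thm:brieskorn} and~\ref{thm:pl} below are simply connected.
\end{remark}

\subsection{Related Work}

The known universality theorems with derivatives~\cite{I,Lyu} treat targets that agree on compact sets with global diffeomorphisms. For the uniform norm, Yang et al.~\cite{Y} treat embedded balls through Palais' extension theorem~\cite{Pa}. Puthawala et al.~\cite{P} show that knots obstruct approximation by flows, and that embeddings of $\R^n$ are extendable on compact sets in high codimension. Nesting and linking give further obstructions~\cite{Du,RL}. The obstruction studied here persists in every codimension, even for maps that fix the data manifold pointwise. We are not aware of an earlier description of the higher-order Sobolev closure of INNs on general domains.

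Homotopy on skeleta governs the approximation of Sobolev maps into manifolds, by work of White~\cite{W}, Bethuel~\cite{Be} and Hang and Lin~\cite{HL}; see Bousquet et al.~\cite{BPV} for higher order. There the constraint is on the values of the map. Ours is on its derivative and includes global injectivity. Lemma~\ref{lem:open} is a version of the thickening in~\cite{BPV}, and averaging over translations goes back to Federer and Fleming~\cite{FF}. The role of linking and of the exponent $\half$ is known from the study of Jacobians of $W^{1,p}$-homeomorphisms~\cite{HM,CHT}.

Our results for $p=\infty$ combine classical theorems of topology, stated in Appendix~\ref{app:facts}. The homotopy-theoretic mechanism of Theorem~\ref{thm:brieskorn} is Milnor's example of a nontrivial vector bundle that is topologically trivial~\cite{Mi1}. Closest to Theorem~\ref{thm:pl} are Kuiper's connection between simplexwise linear maps and smoothings~\cite{Ku}, and the factorization of diffeomorphisms of spheres into bi-Lipschitz maps of small distortion by Fletcher and Markovic~\cite{FM}. We need factors with finitely many linear pieces, which we obtain from Cerf's theorem.

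\section{General Framework}

Here we state the main theorem, which holds on every open set. We call $(r,p)$ \emph{exceptional} if $r\ge2$, $1<p<\infty$, and $(r-1)p$ is an integer.

\begin{theorem}[Sobolev closure of INNs]\label{thm:main}
Let $U\subset\R^d$ be open and $f\in\cD_U$. Let $r\ge1$ be an integer, $1\le p<\infty$, and $\ell=\lfloor(r-1)p\rfloor$.
\begin{enumerate}[(A)]
\item If $f$ is $W^{r,p}$-approximable, then $Df$ is $\ell$-trivial. For exceptional $(r,p)$, replace $\ell$ by $\ell-1$.
\item If $rp<\half$ and $Df$ is $\ell$-trivial, then $f$ is $W^{r,p}$-approximable.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The case $p=1$ has a simple form: for $1\le r<\half$, a diffeomorphism is $W^{r,1}$-approximable if and only if its Jacobian is $(r-1)$-trivial. Each additional derivative sees one more dimension of the domain.

\begin{remark}
Part (B) fails whenever $d\ge3$ and $rp>\half$. Take disjoint round spheres of dimensions $\half$ and $d-1-\half$ with linking number $\pm1$, and let $U$ be the union of disjoint bounded neighborhoods of them. Let $f$ fix one neighborhood and translate the other far away, so that $Df=I$. By Lemma~\ref{lem:slice}, a subsequence of any approximating sequence would converge uniformly on a translate of the two spheres. This is impossible, since diffeomorphisms of $\R^d$ preserve the linking number up to sign.
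\end{remark}

\section{Application of the General Framework}

We now decide universality on specific domains and compare the norms and the layer designs.

\subsection{Neighborhoods of Data Manifolds}

Let $M\subset\R^d$ be a closed connected smooth submanifold of dimension $k\ge1$, and let $U$ be an open tubular neighborhood of $M$. After a reflection, we may assume that a target preserves orientation.

Let $\STop(q)$ be the group of homeomorphisms of $\R^q$ preserving the origin and the orientation, and let $\SG(q)$ be the space of degree one self-maps of $S^{q-1}$. Letting $q\to\infty$ gives the standard maps
\[
\SO\longrightarrow\STop\longrightarrow\SG .
\]
For $d\ge k+2$, the homotopy class of $Df$ is an element $[Df]$ of the abelian group $[M,\SO]$, which is the real K-group $\widetilde{KO}{}^{-1}(M)$.

\begin{theorem}[Approximation near a manifold]\label{thm:tube}
Assume $d\ge4k+3$. Every element of $[M,\SO]$ is the class of a diffeomorphism of $U$ onto itself that fixes $M$ pointwise. An orientation-preserving $f\in\cD_U$ has the following properties.
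\begin{enumerate}[(1)]
\item For $r\ge1$, it is $W^{r,\infty}$-approximable if and only if $[Df]=0$.
\item Let $r\ge2$, $p<\infty$ and $\ell=\lfloor(r-1)p\rfloor$. It is $W^{r,p}$-approximable if $[Df]$ vanishes on the $\ell$-skeleton of $M$. The converse holds, except possibly when $(r,p)$ is exceptional and $\ell\le k$.
\item It is $L^\infty$-approximable if and only if $[Df]$ vanishes in $[M,\STop]$.
\item It is $W^{1,p}$-approximable for every $p<\half$. If it is $W^{1,p}$-approximable for some $p>\half+k$, then $[Df]$ vanishes in $[M,\SG]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Spheres]\label{cor:sphere}
Let $M$ be diffeomorphic to $S^k$ and $d\ge4k+3$. If $k\equiv2,4,5,6\pmod 8$, then $U$ is $W^{r,p}$-universal for all $r\ge0$ and $p\in[1,\infty]$. For all other $k$, the following hold.
\begin{itemize}
\item For $r\ge2$ and $p<\infty$, $U$ is $W^{r,p}$-universal if $(r-1)p<k$, and is not if $(r-1)p>k$.
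\item $U$ is $W^{1,p}$-universal if $p<\half$, and is not if $p>\half+k$.
\item $U$ is not $L^\infty$-universal.
\end{itemize}
\end{corollary}

Theorem~\ref{thm:tube} is proved in Appendix~\ref{app:tube}, and the corollary follows from it and Fact~\ref{f:groups}(a).

The obstruction also occurs for circles, tori and $\SO(3)$. Indeed, if $H^1(M;\Z/2)\ne0$, then some composite $M\to\R P^\infty\to\SO$ is nontrivial on fundamental groups, and it remains so in $\SG$. For $d\ge4k+3$, the set $U$ is then neither $W^{2,1}$-universal nor $L^\infty$-universal.

\subsection{Uniform Universality and Sobolev Universality}

Near spheres, $L^\infty$-universality and $W^{1,\infty}$-universality are equivalent. This is not so in general.

\begin{theorem}[Separation of the two universalities]\label{thm:brieskorn}
Let $d\ge55$, and let $U\subset\R^d$ be a tubular neighborhood of the $13$-manifold
\[
M=\{z\in\mathbb C^8:\ |z|=1,\ \ z_1^7+z_2^3+z_3^3+z_4^3+z_5^2+z_6^2+z_7^2+z_8^2=0\}.
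\]
Then $U$ is $L^\infty$-universal but not $W^{1,\infty}$-universal.
\end{theorem}

The cause is an element of order $7$ in $\Theta_7$; see Appendix~\ref{app:brieskorn}. We have not tried to minimize $d$.

\subsection{Piecewise Linear Coupling Flows}

The framework of~\cite{I} also admits Lipschitz layers. Let $\PL$ be the set of bijections $x\mapsto(x_1,\dots,x_{d-1},\tau(x))$ of $\R^d$, where $\tau$ is continuous, strictly increasing in $x_d$, and affine on each of finitely many polyhedra covering $\R^d$. Each such $\tau$ is a ReLU network~\cite{Ar}.

\begin{theorem}[Piecewise linear layers and smooth layers]\label{thm:pl}
Let $d\ge5$ and $U=\R^d\setminus\{0\}$. The closure of $\INN_\PL$ in $W^{1,\infty}_{\rm loc}(U,\R^d)$ contains every $W^{1,\infty}$-approximable element of $\cD_U$. It contains further elements of $\cD_U$ if and only if $\Theta_d\ne0$.
\end{theorem}

In particular, ReLU coupling flows approximate a certain smooth diffeomorphism of $\R^7\setminus\{0\}$, together with its Jacobian, although no INN whose layers are $C^1$-diffeomorphisms can do so. The proof is in Appendix~\ref{app:pl}.

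\section{Conclusion}

We described the Sobolev closure of smooth INNs on general domains through the homotopy class of the Jacobian. The order $r$ and the exponent $p$ determine the skeleton on which this class must vanish. For $p=\infty$, exotic spheres distinguish both between norms and between layer designs.

Several cases remain open. At exceptional exponents, our necessary and sufficient conditions differ by one dimension. For $rp\ge\half$, we have no criterion on general domains. Near spheres, we locate the first-order threshold only within $[\half,\half+k]$. It would also be interesting to know whether $\INN_\PL$ approximates all of $\cD_U$ in $W^{1,\infty}$ on the domain of Theorem~\ref{thm:brieskorn}.

\appendix

\section{Results from topology}\label{app:facts}

We use the following published results.

\begin{fact}[The $h$-principle for immersions; {\cite[Section 7.2]{EM}}]\label{f:h}\leavevmode
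\begin{enumerate}[(a)]
\item Let $O\subset\R^d$ be open. Two smooth local diffeomorphisms $O\to\R^d$ with homotopic Jacobians $O\to\GL$ are joined by a smooth path of local diffeomorphisms.
\item Let $\sigma\subset\R^d$ be a closed cube of dimension less than $d$, and let $a\colon\sigma\to\GL$ be continuous. Let $w$ be a smooth local diffeomorphism near $\partial\sigma$, and $H$ a homotopy from $a|_{\partial\sigma}$ to $Dw|_{\partial\sigma}$. Then the germ of $w$ along $\partial\sigma$ extends to a smooth local diffeomorphism near $\sigma$, in such a way that $H$ extends to a homotopy from $a$ to $Dw|_\sigma$.
\end{enumerate}
\end{fact}

\begin{fact}[Topological embeddings]\label{f:top}
Let $O\subset\R^d$ be open and $K\subset O$ compact. Spaces of maps carry the compact-open topology.
\begin{enumerate}[(a)]
\item An embedding $O\to\R^d$ close enough to the inclusion is isotopic, through topological embeddings, to one that is the identity on $K$ \cite[Theorem 5.1]{EK}.
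\item An isotopy of topological embeddings $O\to\R^d$ starting at the inclusion agrees on $K$ with a compactly supported isotopy of $\R^d$ starting at $\Id$ \cite[Corollary 1.2]{EK}. If $d\ge5$, the endpoint of the latter is a uniform limit of elements of $\Diff$ \cite{Co,Mu}.
\item The inclusion of the origin-preserving homeomorphisms of $\R^d$ into the origin-preserving embeddings $\R^d\to\R^d$ is a weak homotopy equivalence \cite{Ki}.
\end{enumerate}
\end{fact}

\begin{fact}[Homotopy groups]\label{f:groups}\leavevmode
\begin{enumerate}[(a)]
\item For $k\ge1$, the group $\pi_k(\SO)$ is $\Z$ if $k\equiv3,7$, is $\Z/2$ if $k\equiv0,1$, and is $0$ if $k\equiv2,4,5,6\pmod8$ \cite{Bo}. When it is nonzero, its generator has nonzero image in $\pi_k(\SG)$ \cite{Ad}.
\item We have $\pi_i(\STop/\SO)\cong\Theta_i$ for $i\ge5$. For a finite complex $M$, the map $[M,\STop(q)]\to[M,\STop]$ is bijective if $q\ge\max\{5,\dim M+2\}$ \cite[Essay V]{KS}.
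\item We have $\Theta_5=\Theta_6=0$, $\Theta_7\cong\Z/28$ and $\Theta_{13}\cong\Z/3$ \cite{KM}. Also $\pi_7(\STop)\cong\Z\oplus\Z/4$ \cite{Br,KS}.
\end{enumerate}
\end{fact}

\begin{fact}[Diffeomorphisms of spheres]\label{f:spheres}
Let $d\ge5$.
\begin{enumerate}[(a)]
\item A smoothly embedded $S^{d-1}$ in $\R^d$ bounds a smooth closed ball. Every diffeomorphism of $S^{d-1}$ extends to a diffeomorphism of the closed ball if and only if $\Theta_d=0$ \cite[Section 9]{Mi2}.
\item If $d\ge7$, every compactly supported diffeomorphism of $\R^{d-2}\times\R$ is isotopic, with compact support, to one preserving the last coordinate. This is the standard consequence of the connectedness of the pseudo-isotopy space of the $(d-2)$-disc \cite{Ce}.
\end{enumerate}
\end{fact}

\section{Proof of Theorem~\ref{thm:main}: Sobolev closure of INNs}\label{app:main}

We give the overall proof first. The construction needed for part (B) then follows in four steps.

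\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:slice}
Let $p<\infty$, and let $h_n\in C^s(U)$ tend to $0$ in $W^{s,p}_{\rm loc}$. Let $\varphi_i$ be finitely many smooth maps into $U$, defined on simplices or compact manifolds of dimension at most $j$. Assume $j<sp$ or $j\le s$. Then, along a subsequence, $h_n\circ(\varphi_i+a)\to0$ uniformly for all $i$ and almost every small $a\in\R^d$.
\end{lemma}
\begin{proof}
For small $\eta>0$, the chain rule and Fubini's theorem give a compact $K\subset U$ with
\[
\int_{|a|<\eta}\|h_n\circ(\varphi_i+a)\|_{W^{s,p}}^p\,da\le C\|h_n\|^p_{K,s,p}.
\]
Choose a subsequence for which the right-hand side is summable. Then the integrand tends to $0$ for almost every $a$. Under our assumption, $W^{s,p}$ embeds in $C^0$ in dimensions at most $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(A) Let $g_n\in\Diff$ converge to $f$. Put $j=\ell$, or $j=\ell-1$ in the exceptional case. Then $j<(r-1)p$ or $j\le r-1$. Let $\varphi$ map a finite complex of dimension at most $j$ to $U$. We may assume that the complex is simplicial and that $\varphi$ is affine on each simplex. Apply Lemma~\ref{lem:slice} to $Dg_n-Df$ with $s=r-1$. For some small $a$ and large $n$, we obtain homotopies in $\GL$
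\[
Df\circ\varphi\simeq Df\circ(\varphi+a)\simeq Dg_n\circ(\varphi+a).
\]
The last map is null-homotopic because $Dg_n$ is defined on $\R^d$.

(B) Let $K\subset U$ be compact. Proposition~\ref{prop:final} below gives limits $f_N$ of elements of $\Diff$ on $K$ with $\|f_N-f\|^p_{K,r,p}\le CN^{(r-1)p-\ell-1}$. The exponent is negative.
\end{proof}

For the rest of this appendix, fix $r,p$ as in (B). Put $m=\half-1$, so that $2m+2\le d$, and fix $\theta>1$ with
\[
\theta rp<m+1 .
\]
Distances are measured in the maximum norm. A \emph{cell} is a closed face, of any dimension, of a unit cube with vertices in $\Z^d$. Let
\[
L=\{x:\text{at least $d-m$ coordinates lie in }\Z\},\qquad
\Sigma=\{x:\text{at least $m+1$ coordinates lie in }\Z+\tfrac12\}.
\]
Thus $L$ is the union of the cells of dimension at most $m$, and $\Sigma$ is a union of planes of codimension $m+1$. The periodic function
\[
\omega=1+\dist(\cdot,\Sigma)^{-\theta}
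\]
belongs to $L^{rp}_{\rm loc}$. For maps that are smooth off a closed null set, we compute $\|\cdot\|_{K,r,p}$ with classical derivatives. Such a map $u$ is \emph{approximable on $K$} if $\inf_{g\in\Diff}\|g-u\|_{K,r,p}=0$. This property passes to limits and is invariant under rescaling the source.

\subsection{Step 1: Exact extension near a low-dimensional set}

The first lemma is a classical combination of immersion theory and general position.

\begin{lemma}\label{lem:ext}
Let $\Omega$ be open and $F\in\cD_\Omega$. Let $P\subset\Omega$ be a compact submanifold or a finite union of cells, with $2\dim P+2\le d$, and assume that $DF|_P$ is null-homotopic. Let $K\subset\Omega$ be a compact set that can be moved into any neighborhood of $P$ by a compactly supported diffeomorphism of $\Omega$. Then some $g\in\Diff$ equals $F$ on $K$.
\end{lemma}
\begin{proof}
After a reflection, $DF$ is homotopic to $I$ on a neighborhood of $P$. Fact~\ref{f:h}(a) gives a smooth path $F_t$ of local diffeomorphisms there, from the inclusion to $F$. For a small $d\times d$ matrix $B$, the maps $F^B_t(x)=F_t(x)+t(1-t)Bx$ are still local diffeomorphisms near $P$.

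For $x\neq y$ and $0<t<1$, the map $B\mapsto F_t^B(x)-F_t^B(y)$ is a submersion. The triples $(x,y,t)$ with $x,y\in P$ form finitely many manifolds of dimension at most $2\dim P+1<d$. By parametric transversality, for almost every $B$ all the maps $F_t^B$ are injective on $P$. By compactness, they are embeddings of a common neighborhood of $P$. The isotopy extension theorem gives $g_0\in\Diff$ equal to $F$ near $P$.

Let $\phi$ be a compactly supported diffeomorphism of $\Omega$ that moves $K$ into the set where $g_0=F$. Extend $\phi$ and $F\circ\phi^{-1}\circ F^{-1}$ by the identity, and take $g=(F\circ\phi^{-1}\circ F^{-1})\circ g_0\circ\phi$.
\end{proof}

\subsection{Step 2: From exact extension to approximation}

We next construct limits of diffeomorphisms that open holes along $\Sigma$. Consider the vector field
\[
X(x)=-\tfrac1{2\pi}(\sin2\pi x_1,\dots,\sin2\pi x_d).
\]
Its time-$t$ map $x\mapsto y$ preserves every cell and satisfies $\tan\pi y_i=e^{-t}\tan\pi x_i$. Also $\|DX\|_{\rm op}\le1$.

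Let $\chi\colon\R^d\to[0,1]$ be smooth with bounded derivatives and $\|D(\chi X)\|_{\rm op}\le\theta$. The flow $\Phi(x,t)$ of $Y=\chi X$ also preserves every cell. For $c>0$, $0\le\delta\le1$ and $S\subset\{1,\dots,d\}$, put
\[
q_S(x)=\delta+\sum_{i\in S}\cos^2\pi x_i,\qquad
T=\frac12\log\Bigl(1+c\sum_{|S|=m+1}q_S^{-1}\Bigr),\qquad
\rho_{c,\delta}(x)=\Phi(x,T(x)).
\]
For $\delta=0$, the map is defined off $\Sigma$.

\begin{lemma}\label{lem:open}\leavevmode
\begin{enumerate}[(i)]
\item If $\delta>0$, then $\rho_{c,\delta}\in\Diff$.
\item For $1\le j\le r$, we have $|D^j\rho_{c,\delta}|\le C\omega^j$. Apart from $d,r,\theta$, the constant depends only on upper bounds for $c$ and for the derivatives of $\chi$.
\item Suppose $x\notin\Sigma$ lies in a cell on which $\chi=1$, and put $y=\rho_{c,0}(x)$. Then $\tan^2\pi y_i\le(m+1)/c$ for at least $d-m$ indices $i$.
\end{enumerate}
\end{lemma}
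\begin{proof}
(i) We have $X\cdot\nabla q_S=2\sum_{i\in S}\sin^2\pi x_i\cos^2\pi x_i\in[0,2q_S]$. Hence
\[
Y\cdot\nabla T\ge-\frac{c\sum q_S^{-1}}{1+c\sum q_S^{-1}}>-1.
\]
Since $\partial_t\Phi=D_x\Phi\cdot Y$, we have $D\rho_{c,\delta}=D_x\Phi\,(I+Y\nabla T^\top)$, whose determinant is positive. The map moves points by at most $1$, so it is proper. A proper local diffeomorphism of $\R^d$ is a diffeomorphism.

(ii) Gr\"onwall's inequality and induction on $b$ give $|D_x^b\Phi(x,t)|\le Ce^{b\theta t}$ for $b\ge1$ and $t\ge0$. By the differential equation, the same bound holds for $\partial_t^aD_x^b\Phi$ whenever $a+b\ge1$.

Let $\lambda=\min_Sq_S^{1/2}$. Then $\dist(\cdot,\Sigma)\le\lambda\le C$ and $e^T\le C/\lambda$. For $i\ge1$ we have $|D^iq_S|\le Cq_S^{1-i/2}$. This gives $|D^i(q_S^{-1})|\le Cq_S^{-1}\lambda^{-i}$, and therefore $|D^iT|\le C\lambda^{-i}$. By the chain rule, $D^j\rho_{c,\delta}$ is a sum of terms $\partial_t^aD^b_x\Phi\cdot D^{i_1}T\cdots D^{i_a}T$ with $b+i_1+\dots+i_a=j$. Each is bounded by $C\lambda^{-\theta j}$.

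(iii) Let $S$ index the $m+1$ smallest of the numbers $\cos^2\pi x_i$. Each of the $d-m$ largest is at least $q_S/(m+1)$, and $e^{-2T}\le q_S/c$. For these indices, $\tan^2\pi y_i=e^{-2T}\tan^2\pi x_i\le(m+1)/c$.
\end{proof}

Off $\Sigma$, we have $\rho_{c,\delta}\to\rho_{c,0}$ as $\delta\to0$ and $\rho_{c,0}\to\Id$ as $c\to0$, pointwise with all derivatives. Let $V$ be a finite union of $d$-dimensional cells, and let $F$ be smooth near $V$. By (ii), the derivatives of $F\circ\rho_{c,\delta}$ of order at most $r$ are bounded on $V$ by $C\omega^r\in L^p(V)$. Dominated convergence gives, in $\|\cdot\|_{V,r,p}$,
\begin{equation}\label{eq:limits}
F\circ\rho_{c,\delta}\to F\circ\rho_{c,0}\quad(\delta\to0),\qquad F\circ\rho_{c,0}\to F\quad(c\to0).
\end{equation}

\begin{proposition}\label{prop:null}
Let $\Omega$ be open, and let $F\in\cD_\Omega$ have null-homotopic Jacobian.
\begin{enumerate}[(a)]
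\item $F$ is approximable on every compact subset of $\Omega$.
\item Let $\rho=\rho_{c,0}$ for any $c$ and $\chi$ as above. If $K$ is compact and $\rho(K\setminus\Sigma)$ lies in a compact subset of $\Omega$, then $F\circ\rho$ is approximable on $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) After rescaling, the compact set lies in a finite union $V\subset\Omega$ of $d$-dimensional cells. Take $\chi=1$. By Lemma~\ref{lem:open}(iii), the set $\rho_{c,0}(V\setminus\Sigma)$ lies in the compact set
\[
K_c=\{y\in V:\tan^2\pi y_i\le(m+1)/c\text{ for at least $d-m$ indices}\}.
\]
The flow of $X$, cut off outside $V$, moves $K_c$ into any neighborhood of $L\cap V$. Lemma~\ref{lem:ext} gives $g\in\Diff$ with $g=F$ on $K_c$. By \eqref{eq:limits}, the map $F\circ\rho_{c,0}=g\circ\rho_{c,0}$ is the limit on $V$ of the diffeomorphisms $g\circ\rho_{c,\delta}$. Now let $c\to0$.

(b) Choose $\eta>0$ and a compact $K'\subset\Omega$ containing the $\eta$-neighborhood of $\rho(K\setminus\Sigma)$. By (a), there are $g_n\in\Diff$ converging to $F$ on $K'$. By \eqref{eq:limits}, each $g_n\circ(\rho+a)$ is approximable on $K$. The chain rule and Fubini's theorem give
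\[
\int_{|a|<\eta}\|(g_n-F)\circ(\rho+a)\|_{K,r,p}^p\,da\le C\,\|g_n-F\|^p_{K',r,p}\int_K\omega^{rp}\longrightarrow0.
\]
By Fatou's lemma, $F\circ(\rho+a)$ is approximable on $K$ for almost every $|a|<\eta$. Let $a\to0$ through such values and use dominated convergence.
\end{proof}

\subsection{Step 3: Rotating the Jacobian on a thin lattice}

Let $f$ be as in Theorem~\ref{thm:main}(B), and let $K\subset U$ be compact. After a reflection and a rescaling, $\det Df>0$ and $K$ lies in the interior of a finite union $V\subset U$ of $d$-dimensional cells. By $\ell$-triviality and homotopy extension, $(Df)^{-1}|_V$ is homotopic to a continuous map $A\colon V\to\GL$ that equals $I$ on all cells of dimension at most $\ell$.

For an integer $N\ge2$, define $s_N(Nn+t)=n+\min\{t,1\}$ for $n\in\Z$ and $0\le t\le N$. On the dilated set $NV$, put
\[
A_N(x)=A(s_N(x_1),\dots,s_N(x_d)).
\]
Linear interpolation between $s_N(x_i)$ and $x_i/N$ shows that
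\begin{equation}\label{eq:AN}
A_N\simeq A(\cdot/N)\simeq Df(\cdot/N)^{-1}\quad\text{on }NV.
\end{equation}
Call a unit cube of the grid in $NV$ \emph{active} if $A_N\not\equiv I$ on it. Let $E_N$ be the union of the closed active cubes, and put $L_N=L\cap NV$. We use two properties.
\begin{itemize}
\item[(P1)] There are at most $CN^{d-\ell-1}$ active cubes. Indeed, the cube with lowest corner $n$ is sent by $s_N$ onto a cell of dimension $\#\{i:N\mid n_i\}$. For an active cube this number exceeds $\ell$.
\item[(P2)] Up to integer translations, the restrictions of $A_N$ to cells belong to a finite list independent of $N$. Indeed, each is a coordinate projection followed by the restriction of $A$ to a cell of $V$.
\end{itemize}

\begin{lemma}\label{lem:twist}
There are constants $\tau\in(0,\frac12)$, $\Lambda\ge1$ and $C$, independent of $N$, and maps $w_N\in\cD_{\Omega_N}$, where
\[
\Omega_N=\{\dist(\cdot,L_N)<\tau\}\cup\{\dist(\cdot,E_N)>\Lambda+2\},
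\]
with the following properties.
\begin{enumerate}[(i)]
\item $w_N$ moves points by at most $\Lambda$ and fixes those at distance greater than $1$ from $E_N$.
\item $|D^jw_N|\le C$ for $1\le j\le r$.
\item $Dw_N\simeq A_N$ on $\Omega_N\cap NV$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Local models.} Consider the pairs $(\sigma,a)$ with $\sigma$ a cell of some $L_N$ and $a=A_N|_\sigma$. By (P2), they form finitely many classes under integer translation. We choose for each pair a local diffeomorphism $w_{\sigma,a}$ near $\sigma$ and a homotopy from $a$ to $Dw_{\sigma,a}|_\sigma$. We do this by induction on $\dim\sigma$, using Fact~\ref{f:h}(b) to extend the germs and homotopies already chosen on the faces. We make one choice in each class and translate it. If $a\equiv I$, we choose the identity and the constant homotopy.

For $\tau_0<\frac12$, the $\tau_0$-neighborhoods of two cells meet exactly in the $\tau_0$-neighborhood of their intersection. There are finitely many models. So for some $\tau_0$ independent of $N$, they glue to a local diffeomorphism $w_N^0$ on the $\tau_0$-neighborhood of $L_N$. Its derivatives and $(Dw_N^0)^{-1}$ are bounded uniformly in $N$, and it moves points by at most $\Lambda-1$ for a constant $\Lambda$. The homotopies glue to one from $A_N$ to $Dw^0_N$ on $L_N$. On cells not contained in $E_N$, all the choices are the trivial ones.

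\emph{General position.} Fix a smooth $\psi\ge0$ that is positive on $[0,1]^d$ and supported in $[-\frac12,\frac32]^d$. Let $\psi_N$ be the sum of its translates to the active cubes. Fix an integer $b>2\Lambda$, and let $e(x)=(\exp(2\pi\mathrm{i}x_j/b))_{j}\in\mathbb C^d=\R^{2d}$. For a real $d\times2d$ matrix $B$, put
\[
w_N=w_N^0+\psi_N\,Be .
\]
If $B$ is small, independently of $N$, then $w_N$ moves points by at most $\Lambda$ and the segment from $Dw_N^0$ to $Dw_N$ stays in $\GL$. Properties (i) and (ii) hold on the $\tau_0$-neighborhood of $L_N$.

Suppose distinct points $x,y\in L_N$ have the same image. Then their distance is less than $b$, so $e(x)\ne e(y)$. Moreover, $\psi_N(x)$ and $\psi_N(y)$ are not both zero, since otherwise both points would be fixed. As $e$ has constant Euclidean norm, it follows that $\psi_N(x)e(x)\ne\psi_N(y)e(y)$. At such pairs, $B\mapsto w_N(x)-w_N(y)$ is a submersion. Since $2m<d$, parametric transversality shows that $w_N$ is injective on $L_N$ for almost every small $B$. We fix one $B$ that works for all $N$.

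\emph{A uniform neighborhood.} We claim that, for some $\tau\in(0,\tau_0)$, every $w_N$ is injective on the $\tau$-neighborhood of $L_N$. Otherwise there are $N_n$ and points $x_n\ne y_n$ with the same image under $w_{N_n}$, whose distances to $L_{N_n}$ tend to $0$. These points are at most $2\Lambda$ apart. On grid boxes of a fixed size, the pair $(L_N,w_N-\Id)$ takes finitely many forms up to integer translation, by (P2) and the periodicity of $e$. After translating and passing to a subsequence, the form is therefore constant around $x_n$ and $y_n$, and both sequences converge. The limits coincide by injectivity on the skeleton. This contradicts local injectivity and proves the claim.

Extend $w_N$ by the identity to $\{\dist(\cdot,E_N)>1\}$. A point that is moved has its image within distance $\Lambda+1$ of $E_N$. Hence $w_N$ is injective on $\Omega_N$.

\emph{The homotopy.} We have a homotopy $A_N\simeq Dw_N$ on $L_N$ that is constantly $I$ at distance greater than $\frac12$ from $E_N$. It extends by $I$ to
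\[
Z_N=L_N\cup\{x\in NV:\dist(x,E_N)>1\}.
\]
Choose a continuous nondecreasing function on $\R$ that collapses each interval $[n-\tau,n+\tau]$, $n\in\Z$, to $n$. Apply it to every coordinate and interpolate linearly with the identity. This deformation preserves cells. It carries $\Omega_N\cap NV$ into $Z_N$, staying in the set where $A_N$ and the extended $w_N$ are defined. This proves (iii).
\end{proof}

\subsection{Step 4: From an $\ell$-trivial Jacobian to a null-homotopic one}

\begin{proposition}\label{prop:final}
For large $N$, there are maps $f_N$, approximable on $K$, such that
\[
\|f_N-f\|_{K,r,p}^p\le CN^{(r-1)p-\ell-1}.
\]
\end{proposition}
\begin{proof}
Let $\Omega'_N=\{y\in\Omega_N:\dist(y,\R^d\setminus NV)>\Lambda\}$, and define $F_N\in\cD_{\Omega_N'}$ by $F_N(y)=f(w_N(y)/N)$. For $y\in\Omega_N'$, the segment from $y$ to $w_N(y)$ lies in $NV$. By Lemma~\ref{lem:twist}(iii) and \eqref{eq:AN},
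\[
DF_N\simeq Df(\cdot/N)\,A_N\simeq I\quad\text{on }\Omega'_N .
\]

Mollify the indicator function of a neighborhood of $E_N$ at a large fixed scale. This gives $\chi_N$ equal to $1$ within distance $\Lambda+4$ of $E_N$, equal to $0$ beyond a distance $R$, and satisfying $\|D(\chi_NX)\|_{\rm op}\le\theta$. Both $R$ and the bounds on the derivatives of $\chi_N$ are independent of $N$. Fix $c$ so large that $\tan^2\pi t\le(m+1)/c$ implies $\dist(t,\Z)\le\tau/2$. Let $\rho_N$ be the map $\rho_{c,0}$ for $\chi=\chi_N$.

For large $N$, the set $NK$ is at distance at least $\Lambda+2$ from $\R^d\setminus NV$. Let $x\in NK\setminus\Sigma$ lie in the unit cube $Q$, so that $\rho_N(x)\in Q$. If $\chi_N=1$ on $Q$, then $\dist(\rho_N(x),L_N)\le\tau/2$ by Lemma~\ref{lem:open}(iii). Otherwise $\dist(\rho_N(x),E_N)\ge\Lambda+3$. Thus $\rho_N(NK\setminus\Sigma)$ lies in a compact subset of $\Omega_N'$. By Proposition~\ref{prop:null}(b), the map
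\[
f_N(x)=F_N(\rho_N(Nx))=f(u_N(x)),\qquad u_N(x)=N^{-1}w_N(\rho_N(Nx)),
\]
is approximable on $K$.

By Lemmas~\ref{lem:open}(ii) and~\ref{lem:twist}(ii), we have $|D^ju_N(x)|\le CN^{j-1}\omega(Nx)^j$ for $1\le j\le r$. Since $u_N$ takes its values in $V$, the chain rule gives
\[
|D^j(f_N-f)(x)|\le CN^{r-1}\omega(Nx)^r\qquad(0\le j\le r).
\]
Moreover, $u_N(x)=x$ when $\dist(Nx,E_N)>R$. By (P1), the remaining points lie in at most $CN^{d-\ell-1}$ grid cubes of side $1/N$. Therefore
\[
\|f_N-f\|^p_{K,r,p}\le CN^{d-\ell-1}\cdot N^{(r-1)p}\cdot N^{-d}\int_{[0,1]^d}\omega^{rp}.\qedhere
\]
\end{proof}

\section{Universality near data manifolds}

\subsection{Proof of Theorem~\ref{thm:tube}}\label{app:tube}

\begin{proof}
\emph{Realization.} Put $q=d-2k\ge2k+3$. The normal bundle of $M$ has rank $k+q$, so it splits as $\nu\oplus\R^q$. Identify $U$ with its total space. Every class in $[M,\SO]$ is represented by a smooth map $\alpha\colon M\to\SO(q)$. Define a diffeomorphism of $U$ by
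\[
t_\alpha(z,v,y)=(z,v,\alpha(z)y).
\]
Along $M$, its derivative is the automorphism $\Id\oplus\alpha$ of $(TM\oplus\nu)\oplus\R^q\cong M\times\R^d$. Add another summand $\R^q$ and rotate the two copies of $\R^q$ into each other. The automorphism becomes $I_d\oplus\alpha$, so $[Dt_\alpha]=[\alpha]$.

(1) If $g\in\Diff$ is $C^1$-close to $f$ on $M$, then $[Df]=[Dg]=0$. Conversely, suppose $[Df]=0$. A cut-off radial flow moves any compact subset of $U$ into any neighborhood of $M$. By Lemma~\ref{lem:ext}, the map $f$ agrees on each compact set with an element of $\Diff$.

(2) By cellular approximation, $Df$ is $j$-trivial if and only if $[Df]$ vanishes on the $j$-skeleton of $M$. Necessity follows from Theorem~\ref{thm:main}(A). If $\ell\ge k$, sufficiency follows from (1). If $\ell<k$, then $rp\le2(r-1)p<2k<\half$, and Theorem~\ref{thm:main}(B) applies.

(3) Suppose $g_n\in\Diff$ converge to $f$ locally uniformly. For large $n$, the embedding $e=f^{-1}\circ g_n$ is defined on a fixed neighborhood of $M$ and is close to the inclusion. By Fact~\ref{f:top}(a), there is an isotopy $e_t$ from $e$ to an embedding that is the identity on a compact neighborhood of $M$. Let $\iota$ be a diffeomorphism of $\R^d$ onto a small ball, with $\iota(0)=0$ and $D\iota(0)=I$. Then
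\[
z\longmapsto\bigl(y\mapsto e_t(z+\iota(y))-e_t(z)\bigr)
\]
is a homotopy of maps from $M$ to the origin-preserving embeddings of $\R^d$. At $t=1$ it is constant. At $t=0$, conjugation by dilations deforms it to $De|_M$. By Fact~\ref{f:top}(c), the map $De|_M$ is null-homotopic in $\STop(d)$. The same holds for $Df|_M$, since $Df\simeq Df\circ e=Dg_n\,(De)^{-1}$ on $M$.

Conversely, suppose $[Df]=[\alpha]$ vanishes in $[M,\STop]$. By the proof of (1), the map $f\circ t_\alpha^{-1}$ agrees on each compact set with an element of $\Diff$. So it suffices to approximate $t_\alpha$. By Fact~\ref{f:groups}(b), there is a homotopy $\alpha_s\colon M\to\STop(q)$ from $\Id$ to $\alpha$. The maps $t_{\alpha_s}$ form an isotopy of homeomorphisms of $U$ from $\Id$ to $t_\alpha$. Fact~\ref{f:top}(b) gives the approximation.

(4) The first claim is Theorem~\ref{thm:main}(B) with $\ell=0$. For the second, we may assume $p<\infty$. Let $S_1,S_2\subset\R^d$ be disjoint round spheres of dimensions $\half$ and $d-1-\half$ with linking number $\pm1$. Write $\langle v\rangle$ for the unit vector in the direction of $v$. The map $\gamma(u,v)=\langle u-v\rangle$ from $S_1\times S_2$ to $S^{d-1}$ has degree $\pm1$. For small $\varepsilon>0$ and $a\in\R^d$, and an embedding $g$, define on $M\times S_1\times S_2$
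\[
G_g(z,u,v)=\langle g(z+a+\varepsilon u)-g(z+a+\varepsilon v)\rangle .
\]
Let $g_n\in\Diff$ converge to $f$ in $W^{1,p}_{\rm loc}$. Since $\dim(M\times S_i)<p$, Lemma~\ref{lem:slice} gives $G_{g_n}\simeq G_f$ for suitable $a$ and $n$. Letting $a,\varepsilon\to0$ deforms $G_f$ to $\langle Df(z)\gamma(u,v)\rangle$. Comparing degrees shows that $g_n$ preserves orientation. It is thus isotopic to $\Id$, and $G_{g_n}\simeq\gamma(u,v)$.

The top cell of $S_1\times S_2$ splits off after suspension, so $\gamma$ has a stable right inverse. Hence $\Id_M\times\gamma$ induces an injection in stable cohomotopy. It follows that the map $(z,v)\mapsto\langle Df(z)v\rangle$ on $M\times S^{d-1}$ is stably homotopic to the projection.

Since $k<d-1$, we can deform this map to a family of based self-maps of $S^{d-1}$, that is, to a map $M_+\wedge S^{d-1}\to S^{d-1}$. The quotient map $M\times S^{d-1}\to M_+\wedge S^{d-1}$ also splits stably. So the based family is stably homotopic to the constant family, which means that $[Df]$ vanishes in $[M,\SG]$.
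\end{proof}

\subsection{Proof of Theorem~\ref{thm:brieskorn}}\label{app:brieskorn}

\begin{proof}
By Theorem~\ref{thm:tube}, it suffices to show that $[M,\SO]\ne0$ and that $[M,\SO]\to[M,\STop]$ is zero.

\emph{Homotopy type of $M$.} We use the following description of Brieskorn manifolds \cite[Sections 5, 8 and 9]{Mi3}. The manifold $M$ is $5$-connected. The groups $H_7(M)$ and $H_6(M)$ are the kernel and cokernel of $1-h$, where $h$ is an automorphism of finite order of a lattice. The eigenvalues of $h$, with multiplicity, are the products $\zeta_1\cdots\zeta_8$ with $\zeta_j^{a_j}=1$ and $\zeta_j\ne1$, where $(a_j)=(7,3,3,3,2,2,2,2)$.

The last four factors multiply to $1$, so $h^{21}=1$. Put $\xi=\zeta_2\zeta_3\zeta_4$. The product $\prod_{\zeta_1}(1-\zeta_1\xi)=1+\xi+\dots+\xi^6$ equals $7$ if $\xi=1$, and equals $1$ otherwise. Exactly two of the eight triples have $\xi=1$, so $\det(1-h)=49$. In particular $1-h$ is injective, and thus $1+h+\dots+h^{20}=0$. So $21$ annihilates the cokernel. Therefore $H_7(M)=0$ and $H_6(M)\cong(\Z/7)^2$. By Poincar\'e duality and the existence of minimal cell structures for simply connected complexes,
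\[
M\simeq(P\vee P)\cup e^{13},\qquad P=S^6\cup_7e^7 .
\]

\emph{The group $[M,\SO]$.} We have $\pi_6(\SO)=\pi_{12}(\SO)=\pi_{13}(\SO)=0$. The cofibration sequences give $[M,\SO]\cong[P,\SO]^2$ and $[P,\SO]\cong\pi_7(\SO)/7\cong\Z/7$.

\emph{Its image in $[M,\STop]$.} Tensor the exact sequence $\pi_7(\SO)\to\pi_7(\STop)\to\Theta_7\to0$ with $\Z/7$. By Fact~\ref{f:groups}, all three groups become $\Z/7$, so the first map becomes zero. Every element of $[P,\SO]$ factors through the collapse $P\to S^7$, and this collapse kills $7\pi_7(\STop)$. Hence $[P,\SO]\to[P,\STop]$ is zero, as in~\cite{Mi1}.

The image of $[M,\SO]$ thus lies in the image of $\pi_{13}(\STop)\to[M,\STop]$. The group $\pi_{13}(\STop)$ injects into $\Theta_{13}\cong\Z/3$. So the image of $[M,\SO]$ is annihilated by both $7$ and $3$, and it is zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:pl}: Piecewise linear coupling flows}\label{app:pl}

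An \emph{elementary move} of $\R^n$ is a homeomorphism $y\mapsto y+\varphi(y)e$, where $e\in\R^n$ and $\varphi$ is a compactly supported piecewise affine function. For $n=d$, it is conjugate by a rotation to an element of $\PL$.

\begin{lemma}\label{lem:moves}
Let $h_t$, $0\le t\le1$, be uniformly bi-Lipschitz homeomorphisms of $\R^n$, supported in a fixed cube $Q$ centered at $0$, with $h_0=\Id$. Assume one of the following.
\begin{itemize}
\item The map $(x,t)\mapsto h_t(x)$ is smooth.
\item It is smooth for $x\ne0$, and positively homogeneous of degree one in $x$ on a fixed ball around $0$.
\end{itemize}
Then $h_1$ is a $W^{1,\infty}(\R^n)$-limit of compositions of elementary moves supported in $Q$.
\end{lemma}
\begin{proof}
Take the standard triangulation of a cubical grid of mesh $\eta$ on $Q$. In the second case, fix a concentric cube $Q_0$ inside the ball, use grids in which $Q_0$ is a union of cubes, and retriangulate $Q_0$ as the cone from $0$ over its triangulated boundary. Let $H_t$ be the simplexwise affine interpolant of $h_t$, extended by the identity.

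We claim that $\|H_t-h_t\|_{W^{1,\infty}}=O(\eta)$, uniformly in $t$. In the first case, and outside $Q_0$ in the second, this is the usual interpolation estimate. On $Q_0$, the difference $u=H_t-h_t$ is homogeneous of degree one. On $\partial Q_0$, both $u$ and its tangential derivatives are $O(\eta)$. Euler's identity $Du(x)x=u(x)$ bounds the remaining derivative, and homogeneity proves the claim.

For small $\eta$, the maps $H_t$ are therefore uniformly bi-Lipschitz. Fix such an $\eta$. Choose times $0=t_0<\dots<t_s=1$ so close that every simplexwise affine map taking at each vertex the value of $H_{t_i}$ or of $H_{t_{i+1}}$ is still bi-Lipschitz. Pass from $H_{t_i}$ to $H_{t_{i+1}}$ by changing one vertex at a time. If $H$ and $H'$ differ at one vertex, then $H'\circ H^{-1}$ is an elementary move. Hence $H_1$ is a composition of elementary moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
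\emph{Inclusion.} Let $g\in\cD_{\R^d}$. Apply isotopy extension to the path $Dg(0)^{-1}(g(tx)-g(0))/t$. On any compact set, $g$ then agrees with an affine map composed with the endpoint of a compactly supported smooth isotopy starting at $\Id$. In particular, $g$ is $W^{1,\infty}$-approximable. By Lemma~\ref{lem:moves}, it also lies in the closure of $\INN_\PL$. Since $\Diff\subset\cD_{\R^d}$, the first assertion follows.

\emph{The case $\Theta_d=0$.} Let $f\in\cD_U$ be a limit of maps $g_n\in\INN_\PL$, and let $S_a$ be the sphere of radius $a$. For $0<|x|<a$, the winding number of $g_n|_{S_a}$ around $g_n(x)$ is $\pm1$. The same then holds for $f$. So $f$ sends the inside of $S_a$ to the bounded side of $f(S_a)$, and hence the outside to the unbounded side.

By Fact~\ref{f:spheres}(a), the map $f|_{S_a}$ extends to a diffeomorphism between the enclosed balls. By uniqueness of collars, the extension can be taken equal to $f$ near $S_a$. Thus $f$ agrees on $\{|x|\ge a\}$ with an element of $\cD_{\R^d}$. Since $a>0$ is arbitrary, $f$ is $W^{1,\infty}$-approximable.

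\emph{The case $\Theta_d\ne0$.} Here $d\ge7$. By Fact~\ref{f:spheres}(a), some diffeomorphism of $S^{d-1}$ does not extend over the ball. We may assume that it preserves orientation and, after an isotopy, that it is compactly supported in a chart $\R^{d-2}\times(1,2)$. By Fact~\ref{f:spheres}(b), we may take it of the form $(v,s)\mapsto(\gamma_s(v),s)$. By the disc theorem~\cite{Pa}, it remains non-extendable when placed in $S^{d-1}$ by any other chart.

Regard $\gamma_s$ as a diffeomorphism of $S^{d-2}=\R^{d-2}\cup\{\infty\}$, with $\gamma_s=\Id$ for $s\notin(1,2)$. Choose a smooth nondecreasing $\lambda$ with $\lambda=0$ on $[0,\frac12]$ and $\lambda(s)=s$ for $s\ge1$. On $\R^{d-1}$, put
\[
h_t(x)=|x|\,\gamma_{2(1-t)+t\lambda(|x|)}(x/|x|),\qquad h_t(0)=0 .
\]
These maps are the identity for $|x|\ge2$ and homogeneous for $|x|\le\frac12$. Their derivatives and those of their inverses are uniformly bounded. We have $h_0=\Id$. The endpoint $h=h_1$ is the smooth map $x\mapsto|x|\gamma_{|x|}(x/|x|)$, which is the chosen diffeomorphism in polar coordinates. By Lemma~\ref{lem:moves}, compositions $H_n$ of elementary moves, supported in a fixed cube, converge to $h$ in $W^{1,\infty}(\R^{d-1})$.

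For a compactly supported homeomorphism $H$ of $\R^{d-1}$, define a homeomorphism of $\R^d$ by
\[
\mathcal C H(x,s)=\begin{cases}(sH(x/s),s)&s>0,\\(x,s)&s\le0.\end{cases}
\]
The operation $\mathcal C$ respects composition. For an elementary move, it gives $(x+s\varphi(x/s)e,s)$ when $s>0$. The resulting homeomorphism has finitely many linear pieces and moves points parallel to $e$, so it is conjugate by a rotation to an element of $\PL$. Hence $\mathcal CH_n\in\INN_\PL$.

The map $f=\mathcal Ch$ is a smooth diffeomorphism of $U$. For $s>0$, the derivatives of $\mathcal CH_n-f$ are $D(H_n-h)(y)$ and $(H_n-h)(y)-D(H_n-h)(y)y$, where $y=x/s$. Both tend to $0$ uniformly. Thus $\mathcal CH_n\to f$ in $W^{1,\infty}_{\rm loc}$.

Suppose that $f$ were $W^{1,\infty}$-approximable. Take $g\in\Diff$ such that $f^{-1}\circ g$ is $C^1$-close to the inclusion on a fixed shell around $S^{d-1}$. Cutting off $f^{-1}\circ g-\Id$ gives $E\in\Diff$ equal to $f^{-1}\circ g$ on a smaller fixed shell. Then $g\circ E^{-1}\in\Diff$ agrees with $f$ on $S^{d-1}$.

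On the sphere, $f=\mu\hat h$. Here $\mu$ is a positive smooth function, and $\hat h$ is $h$ placed in the upper hemisphere by central projection. A diffeomorphism of $\R^d$ that moves points along rays carries $\mu\hat h$ to $\hat h$. So $\hat h$ extends to a diffeomorphism of $\R^d$, which must preserve the closed unit ball. This contradicts the choice of $\gamma$.
\end{proof}

\end{document}
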